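# Vehicle Requirements of Periodic Timetables with Headway Constraints at the Terminals

Claude

*Autonomous unpublished manuscript*

## Abstract

The total running time of a line plan, divided by the period and rounded up, is a lower bound on the number of vehicles of any periodic timetable. However, little is known about how close one can get to this bound when trips compete for infrastructure. In this paper, we study this question for one vehicle type, unsynchronized trips and headway constraints at the terminals only. The period consists of $T$ slots, and a terminal handles one departure and one arrival per slot.

First, suppose that trip times are integer and that $T$ has a prime divisor $p$ exceeding the number of departures at every terminal. We prove that the lower bound is attained whenever $p$ does not divide the number of spanning trees of the line network. In general, the excess is at most a rank defect of the Laplacian modulo $p$. As a consequence, the delay colouring conjecture of Haxell, Wilfong and Winkler holds for all bipartite multigraphs whose maximum degree is one less than a prime.

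Second, for every $T$ and arbitrary trip times, we prove that all terminals can be loaded to full capacity, while every trip is lengthened by less than 15 slots and the lower bound is exceeded by fewer than 15 vehicles per terminal. The proofs establish existence and do not give a polynomial algorithm for finding the timetables.

## 1 Introduction

An operator who designs a line plan needs to know whether the plan fits on the infrastructure and how many vehicles it will take. Both questions have an optimistic answer that requires no timetable. The plan might fit if no station receives more trips than its headways allow, and the fleet might be as small as the total running time divided by the period. The usual way to find out whether this optimism is justified is to solve an integrated timetabling and vehicle scheduling problem.

Even very light traffic can defeat the optimistic answer. Consider five terminals on a ring, with a line between every two neighbours. Every trip takes one time unit, the period is five units, and two departures from the same terminal must be one unit apart. The ten trips provide work for exactly two vehicles. Nevertheless, three are needed, essentially because two vehicles that circle in opposite directions must meet at a terminal. On a ring with four or six terminals and the same period, the headways cost nothing. We will see that the difference is explained by the number of spanning trees.

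Periodic timetables are commonly modelled with the Periodic Event Scheduling Problem (PESP) of Serafini and Ukovich (1989). For a given timetable, the minimum fleet is well understood (Borndörfer, Karbstein, Liebchen, & Lindner, 2018; Orlin, 1982; Van Lieshout & Van Rossum, 2025). Much less is known when the timetable is still to be chosen. Van Lieshout and Bouman (2018) estimate the fleet directly from the line plan, without headways. Van Lieshout (2021) develops an integer programming approach for the integrated problem, the VC-PESP. That paper also shows that a stripped-down version, the SIMPLE-VC-PESP, is NP-hard. This version has no headways, but requires the trips of a line to be evenly spaced. If that requirement is dropped as well, an Euler tour attains the optimistic fleet size in any connected network. Such a tour, however, may send several vehicles out of a terminal at the same moment.

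With headways at the terminals, even feasibility is a long-standing question. It was posed for optical networks by Haxell, Wilfong, and Winkler (2001). In our terms, their *delay colouring conjecture* states that, for integer trip times, a conflict-free timetable exists as soon as every terminal has one spare slot. The case of a single terminal follows from a theorem of Hall (1952). The conjecture is known for at most three departures per terminal (Georgakopoulos, 2013) and for four (Edwards & Kennedy, 2020). Alon and Asodi (2007) prove an asymptotic version for networks without parallel trips, and use algebraic tools for certain special multigraphs. None of these results for networks bounds the number of vehicles.

In this paper, we show that the two questions are best answered together. We count the ways in which vehicles can circulate without ever waiting, ignoring all headways, and give every solution a sign. Solutions with a conflict cancel in pairs, because two vehicles that meet can exchange their next trips. The total can be evaluated by counting Euler tours modulo a prime. If it is not zero, a conflict-free solution must exist.

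The exchange argument is of the kind introduced by Lindström (1973) and Gessel and Viennot (1985). For one fully loaded terminal, our signed count is essentially a coefficient of the circulant determinant, as studied by Thomas (2004). Alon (2000) gives an algebraic proof of the prime case of Hall's theorem, and Glynn (2010) uses a closely related congruence to count Latin squares with signs.

We make three contributions, all for one vehicle type and headways at the terminals only.

1. For integer trip times and a period with a prime divisor $p$ that exceeds the number of departures at every terminal, we bound the minimum fleet in terms of the Laplacian of the network. The bound is exact if $p$ does not divide the number of spanning trees (Theorem 4 and Corollary 5).
2. We prove the delay colouring conjecture whenever the number of colours is prime (Corollary 6).
3. For all periods and trip times, we show that the obvious capacity condition is sufficient if trips may be lengthened by less than 15 slots. Fewer than 15 extra vehicles per terminal are then needed, however large the period and the network are (Theorem 11).

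These results do not require the trips of a line to be evenly spaced. Theorem 12 adds approximately even spacing under a stronger capacity condition.

Section 2 defines the problem. Section 3 develops the counting argument, and Section 4 derives the bounds on the fleet from it. Section 5 treats arbitrary periods, and Section 6 concludes.

## 2 Timetabling with Terminal Headways

### 2.1 Trips and Timetables

We take the headway as the unit of time and call it a *slot*. The period is a positive integer $T$, and $\mathbb{Z}_T$ denotes the integers modulo $T$.

A *trip network* is a directed multigraph $D=(S,R)$, in which loops are allowed. The nodes are the terminals and the arcs are the trips of one period. Trip $r$ has a minimum duration $t_r\ge 0$. Every terminal $s$ has the same number $d_s\ge 1$ of departing and arriving trips. If $d_s=\Delta$ for all $s$, the network is $\Delta$-*regular*.

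A line plan gives a trip network with one trip in each direction for every line, where a line of frequency $f$ counts as $f$ parallel lines. A minimum turnaround time at a terminal can be added to all trips ending there, as this shifts their arrivals by the same amount.

**Definition 1.** A *timetable* assigns to every trip $r$ a departure slot $\pi_r\in\mathbb{Z}_T$ and an integer duration $x_r\ge t_r$. The arrival slot of $r$ is $\pi_r+x_r$ modulo $T$, and its *supplement* is $x_r-t_r$. The timetable is *conflict-free* if, at every terminal, the departure slots are distinct and the arrival slots are distinct.

In PESP terms, there is a safety activity with bounds $[1,T-1]$ between any two departures, and between any two arrivals, at the same terminal. Clearly, a conflict-free timetable can only exist if $d_s\le T$ for all $s$.

### 2.2 Vehicle Circulations

As in Van Lieshout (2021), every trip needs one vehicle, there is no deadheading, and all turnarounds within a terminal are allowed.

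**Definition 2.** A *circulation schedule* is a permutation $\sigma$ of $R$ such that $\sigma(r)$ starts at the terminal where $r$ ends. The cycles of $\sigma$ are its *circulations*.

We write $c(\sigma)$ for the number of cycles of a permutation $\sigma$. Given a timetable, the vehicle that performs $r$ waits

$$w_r=(\pi_{\sigma(r)}-\pi_r-x_r) \bmod T\in\{0,\dots,T-1\}$$

slots for its next trip. The number of required vehicles is the integer

$$n=\frac1T\sum_{r\in R}(x_r+w_r). \tag{1}$$

Hence, every solution satisfies

$$n\ge\lceil L\rceil,\qquad\text{where } L=\frac1T\sum_{r\in R}t_r. \tag{2}$$

### 2.3 The Laplacian

Let $M_{ss'}$ be the number of trips from $s$ to $s'$. The *Laplacian* of $D$ is the matrix $\Lambda=\operatorname{diag}(d_s)-M$. All its rows and columns sum to zero. Let $\tau(D)$ be the determinant of the *reduced* Laplacian, obtained by deleting the row and the column of one terminal, with $\tau(D)=1$ if $|S|=1$. This number does not depend on the deleted terminal. For a line plan, the matrix-tree theorem states that $\tau(D)$ is the number of spanning trees of the multigraph whose edges are the lines.

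Let $\operatorname{ec}(D)$ denote the number of circulation schedules that consist of a single circulation. These are the Euler tours of $D$. Their number is given by the following classical result, in which both sides are zero if $D$ is disconnected.

**Lemma 1** (Tutte, 1948; Van Aardenne-Ehrenfest & De Bruijn, 1951)**.** *For every trip network,*

$$\operatorname{ec}(D)=\tau(D)\prod_{s\in S}(d_s-1)!.$$

For a prime $p$, we define the *defect* of $D$ as

$$\kappa_p=|S|-1-\operatorname{rank}_p\Lambda,$$

where the rank is taken over the field with $p$ elements. Deleting a row and a column does not change the rank of $\Lambda$, since its rows and columns sum to zero. Therefore $0\le\kappa_p\le|S|-1$, and $\kappa_p=0$ if and only if $p$ does not divide $\tau(D)$.

## 3 Circulations without Waiting

We first give a sufficient condition for the existence of a conflict-free timetable in which no vehicle is ever idle.

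**Lemma 2.** *Let $D$ be a trip network with integer durations whose sum is divisible by $T$. If $T$ does not divide $\operatorname{ec}(D)$, then there is a conflict-free timetable without supplements that has a circulation schedule without waiting.*

*Proof.* Call a vector $\pi\in\mathbb{Z}_T^R$ and a circulation schedule $\sigma$ *compatible* if

$$\pi_{\sigma(r)}\equiv\pi_r+t_r \pmod T\qquad\text{for all } r\in R.$$

Conflicts are allowed in this definition. We evaluate the integer

$$Z=\sum_{(\pi,\sigma)\text{ compatible}}(-1)^{c(\sigma)}$$

in two ways.

First, fix $\sigma$. If the duration of some circulation is not divisible by $T$, no $\pi$ is compatible with $\sigma$. Otherwise, one departure slot can be chosen freely in every circulation, and this determines all other slots. So $\sigma$ contributes either $0$ or $(-T)^{c(\sigma)}$. By the assumption on the total duration, every schedule with one circulation contributes $-T$. It follows that

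$$Z\equiv -T\operatorname{ec}(D)\pmod{T^2},$$

and hence $Z\neq0$.

Next, fix $\pi$, and suppose that two different trips $r$ and $r'$ leave the same terminal in the same slot. Let $\rho$ be the transposition of $r$ and $r'$. If $\sigma$ is a circulation schedule compatible with $\pi$, then so is $\rho\circ\sigma$. Composing with a transposition changes the number of cycles by one. The schedules compatible with $\pi$ therefore form pairs of opposite sign, and $\pi$ contributes zero to $Z$.

Since $Z\ne0$, there is a compatible pair $(\pi,\sigma)$ in which the departure slots are distinct at every terminal. At each terminal, $\sigma$ is a bijection from the arriving to the departing trips that preserves the slot. So the arrival slots are distinct as well. □

Lemma 2 does not apply if the total duration is not a multiple of $T$, or if $T$ divides the number of Euler tours. We will remove both obstacles by adding one *virtual trip* from every terminal $s$ to a terminal $\varphi(s)$, where $\varphi$ is a permutation of $S$. Let $P_\varphi$ be the permutation matrix with ones in the positions $(s,\varphi(s))$. The extended network has Laplacian $\Lambda+I-P_\varphi$. The next lemma shows how to choose $\varphi$.

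**Lemma 3.** *For every trip network and every prime $p$, there is a permutation $\varphi$ of $S$ such that*

$$\operatorname{rank}_p(\Lambda+I-P_\varphi)=|S|-1\qquad\text{and}\qquad c(\varphi)\ge|S|-\kappa_p.$$

*Proof.* We work modulo $p$ and start with the identity permutation, for which the rank is $|S|-1-\kappa_p$. We show that, as long as $B=\Lambda+I-P_\varphi$ has rank at most $|S|-2$, one transposition increases its rank by one. After $\kappa_p$ such steps, both claims hold.

The left and right kernels of $B$ have dimension at least two. So there are non-constant vectors $y$ and $z$ with $y^\top B=0$ and $Bz=0$. We claim that there are terminals $u$ and $v$ with

$$y_u\ne y_v\qquad\text{and}\qquad z_{\varphi(u)}\ne z_{\varphi(v)}.$$

To see this, take $u$ and $v$ with $y_u\neq y_v$. If $z_{\varphi(u)}=z_{\varphi(v)}$, take a terminal $s$ for which $z_{\varphi(s)}$ has a different value. As $y_s$ differs from $y_u$ or from $y_v$, one of the pairs $\{s,u\}$ and $\{s,v\}$ has both properties.

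Now exchange $\varphi(u)$ and $\varphi(v)$. This replaces $B$ by $B'=B+ab^\top$, where $a=e_u-e_v$, $b=e_{\varphi(u)}-e_{\varphi(v)}$ and $e_s$ denotes a unit vector. By the choice of $u$ and $v$, we have $y^\top a\ne0$ and $b^\top z\ne0$.

If $B'\xi=0$, multiplying by $y^\top$ gives $b^\top\xi=0$, and then $B\xi=0$. Conversely, these two equations imply $B'\xi=0$. Hence

$$\ker B'=\{\xi\in\ker B: b^\top\xi=0\}.$$

Since $z\in\ker B$ and $b^\top z\neq0$, the dimension of the kernel drops by exactly one. □

## 4 The Minimum Number of Vehicles

### 4.1 An Upper Bound

We can now prove our first main result.

**Theorem 4.** *Let $D$ be a trip network with integer durations. Let $p$ be a prime divisor of $T$ with $d_s<p$ for all terminals $s$. Then there is a conflict-free timetable without supplements that can be operated with at most*

$$\lceil L\rceil+\kappa_p$$

*vehicles. Moreover, at every terminal at most one turnaround per period involves waiting.*

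*Proof.* Let $\varphi$ be the permutation of Lemma 3, and put

$$\delta=T\lceil L\rceil-\sum_{r\in R}t_r\in\{0,\dots,T-1\}.$$

Add a virtual trip from $s$ to $\varphi(s)$ for every $s\in S$. One virtual trip gets duration $\delta$ and the others get duration zero. We write $\delta_s$ for the duration of the virtual trip leaving $s$.

The total duration of the extended network $D'$ is divisible by $T$. By Lemma 1,

$$\operatorname{ec}(D')=\tau(D')\prod_{s\in S}d_s!.$$

The prime $p$ does not divide $\tau(D')$ by Lemma 3, and it does not divide any $d_s!$ because $d_s<p$. So $T$ does not divide $\operatorname{ec}(D')$. Lemma 2 gives a conflict-free timetable for $D'$ and a schedule without waiting.

Delete the virtual trips. The remaining timetable is conflict-free, and we repair the schedule as follows. At terminal $s$, let $a_s$ be the slot of the virtual departure and let $b_s$ be the slot of the virtual arrival.

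- If the virtual arrival was linked to the virtual departure, then $a_s=b_s$ and nothing needs to be repaired.
- Otherwise, one real arrival in slot $a_s$ has lost its successor, and one real departure in slot $b_s$ has lost its predecessor. We link these two trips.

In both cases, at most one turnaround at $s$ involves waiting, and the total waiting time at $s$ is $W_s=(b_s-a_s)\bmod T$.

It remains to bound the sum of the $W_s$. Let $C$ be a cycle of $\varphi$ and let $\delta_C=\sum_{s\in C}\delta_s\in\{0,\delta\}$. Since $b_{\varphi(s)}\equiv a_s+\delta_s$, we have

$$\sum_{s\in C}W_s\equiv\delta_C\pmod T.$$

The left-hand side is smaller than $|C|T$, so it is at most $\delta_C+(|C|-1)T$. Summing over the cycles of $\varphi$ gives

$$\sum_{s\in S}W_s\le\delta+\big(|S|-c(\varphi)\big)T\le\delta+\kappa_pT.$$

By (1), the number of vehicles is at most $\lceil L\rceil+\kappa_p$. □

The last statement of the theorem means that a terminal never holds more than one idle vehicle. This is the sufficient spread property used by Peeters (2003). Combining the theorem with (2) gives the exact optimum.

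**Corollary 5.** *Under the assumptions of Theorem 4, suppose that $p$ does not divide $\tau(D)$. Then the minimum number of vehicles over all conflict-free timetables equals $\lceil L\rceil$.*

The condition does not involve the trip times and can be checked by computing one determinant. It holds, for instance, for every line plan that forms a tree. If all lines have the same frequency $f$, which divides $T$, and must be evenly spaced, the corollary can be applied with the local period $T/f$.

### 4.2 Consequences

Even without its bound on the fleet, Theorem 4 settles the conjecture of Haxell et al. (2001) for infinitely many degrees.

**Corollary 6.** *Let $G$ be a bipartite multigraph with sides $U$ and $V$, maximum degree $\Delta$ and an integer delay $t_e$ on every edge. If $\Delta+1$ is prime, then there is a map $\pi:E(G)\to\mathbb{Z}_{\Delta+1}$ such that the values $\pi_e$ are distinct at every vertex of $U$ and the values $\pi_e+t_e$ are distinct at every vertex of $V$.*

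*Proof.* Add vertices, and edges with arbitrary delays, until $|U|=|V|$ and $G$ is $\Delta$-regular. Direct all edges from $U$ to $V$, identify the two sides by any bijection, and reduce the delays modulo $\Delta+1$. This gives a $\Delta$-regular trip network, to which we apply Theorem 4 with $T=p=\Delta+1$. □

A planner is free to make the slots slightly longer than the headway. This gives a version without any assumption on the trip times or on the divisors of the period.

**Corollary 7.** *Consider a trip network with real durations, a period of length $H$ and a terminal headway $h$. Let $L$ be the total duration divided by $H$, and let $p$ be a prime with $\max_s d_s<p\le H/h$. Then there is a timetable respecting the headways in which all supplements are less than $H/p$ and*

$$n\le\Big\lceil L+\frac{|R|}{p}\Big\rceil+\kappa_p<L+2|S|.$$

*Proof.* Divide the period into $p$ slots, round all durations up to whole slots, and apply Theorem 4. The last inequality follows from $|R|<p|S|$ and $\kappa_p\le|S|-1$. □

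For a period of 60 minutes and a headway of 3 minutes, one can take $p=19$. Every terminal may then have 18 of its at most 20 departures per hour, and all supplements are below 3.2 minutes.

### 4.3 The Role of the Defect

The defect is not an artefact of the proof.

**Proposition 8.** *Let $T=p\ge5$ be prime, let all trips have duration 1, and allow no supplements.*

*(i) A ring of $p$ lines has $L=2$ and $\kappa_p=1$, and every conflict-free timetable requires at least three vehicles.*

*(ii) For every $m\ge1$, there is a connected line plan with at most three lines per terminal and $\kappa_p=m$, for which every conflict-free timetable requires at least $L+m/p$ vehicles.*

*Proof.* (i) Label the terminals by $j\in\mathbb{Z}_p$. The kernel of $\Lambda$ modulo $p$ consists of the vectors $z_j=a+bj$, so $\kappa_p=1$.

By (1), a solution with two vehicles has no waiting. At every terminal, either both arriving vehicles continue or both turn back. Suppose that they turn back at two or more terminals. Two consecutive such terminals then enclose a circulation of duration $2\ell$ with $0<\ell<p$, which is not divisible by $p$. This is impossible without waiting.

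So we may assume that the vehicles continue at all terminals except possibly terminal $0$. Then the two departures from terminal $j$ take place in slots $\alpha+j$ and $\beta-j$, for some constants $\alpha$ and $\beta$. Since $p$ is odd, these slots coincide for some $j$, which is a conflict.

(ii) Take a path with $m$ terminals, and join each of them by a line to terminal $0$ of its own copy of the ring. Summing the equations $\Lambda z=0$ over one side of a bridge shows that $z$ has the same value at both ends of the bridge. A kernel vector is therefore given by one common value and one free slope per ring, so $\kappa_p=m$.

Suppose that no vehicle waits at any terminal of some ring. At each of these terminals, the arrival slots then coincide with the departure slots. Sum all arrival slots on this ring and subtract all departure slots. The ring trips contribute $2p\equiv0$, so the connecting line arrives at and departs from terminal $0$ in the same slot. Removing it leaves a conflict-free solution for the ring without waiting, contradicting (i). Hence every ring causes at least one slot of waiting, and the claim follows from (1). □

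## 5 Arbitrary Periods and Full Capacity

We now drop all arithmetic assumptions and allow the terminals to be fully loaded. The idea is to superimpose a few timetables, each with its own prime number of slots. The result may have conflicts, but its events are spread so evenly that small shifts remove them.

### 5.1 Spreading the Events

We use two known results. By the edge colouring theorem of Kőnig (1916), a $\Delta$-regular trip network splits into $\Delta$ *factors*, each with exactly one departure and one arrival at every terminal. By Helfgott (2013), every odd integer greater than 5 is a sum of three primes. Hence every odd integer greater than 1 is a sum of at most three primes.

**Lemma 9.** *Let $D$ be a $\Delta$-regular trip network with real durations, and let $H>0$. There are real departure times with the following property. If every trip $r$ takes exactly $t_r$ and is repeated with period $H$, then at every terminal, any closed time interval of length $\ell$ contains at most $\ell\Delta/H+6$ departures and at most $\ell\Delta/H+9$ arrivals.*

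*Proof.* By rescaling time, we may assume that $H=\Delta$. Choose $P\in\{\Delta,\Delta+1\}$ and primes $p_1,\dots,p_q$ with

$$P=p_1+\dots+p_q,\qquad 1\le q\le3.$$

For $\Delta=1$ we take $P=2$, and otherwise we take $P$ odd.

Split $D$ into factors. Since $P-q\le\Delta$, we can form disjoint subnetworks $D_1,\dots,D_q$, where $D_i$ consists of $p_i-1$ factors. The trips of the remaining $\Delta-P+q$ factors get arbitrary departure times.

For $D_i$, we use the grid of all multiples of $\Delta/p_i$. Apply Theorem 4 to $D_i$ with period $p_i$ and durations $\lceil t_rp_i/\Delta\rceil$, and let every trip depart at the corresponding grid point. At any terminal, the departures of $D_i$ lie on distinct grid points. The arrivals of $D_i$, computed with the true durations, lie on distinct grid points after rounding up to the grid.

A closed interval of length $\ell$ therefore contains at most $\ell p_i/\Delta+1$ departures of $D_i$. Rounding up extends the interval by at most one grid step, so it contains at most $\ell p_i/\Delta+2$ arrivals of $D_i$.

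First let $\ell<\Delta$. Every remaining factor then contributes at most one departure and one arrival. The total number of departures in the interval is at most

$$\frac{\ell P}{\Delta}+q+(\Delta-P+q)=\ell+2q-(P-\Delta)\Big(1-\frac{\ell}{\Delta}\Big)\le\ell+2q.$$

In the same way, the number of arrivals is at most $\ell+3q$. These bounds extend to longer intervals, because every additional period contains exactly $\Delta$ departures and $\Delta$ arrivals. As $q\le3$, the lemma follows. □

### 5.2 Removing the Conflicts

To make a network regular, we add loops of minimum duration zero, which we call *parking trips*. They do not change $L$.

**Lemma 10.** *Let a trip network be extended by parking trips to a $T$-regular network. Suppose that the trips have real departure times, take their minimum durations and are repeated with period $T$. Suppose further that, at every terminal, any closed interval of length $\ell$ contains at most $\ell+c_1$ departures and at most $\ell+c_2$ arrivals.*

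*Then one can advance every departure by less than $c_1$ and postpone every arrival by less than $c_2$, such that the original trips form a conflict-free timetable requiring fewer than $L+(c_1+c_2)|S|$ vehicles.*

*Proof.* Fix a terminal. List its departure times in non-decreasing order as $(z_j)_{j\in\mathbb{Z}}$, such that $z_j$ and $z_{j+T}=z_j+T$ belong to the same trip. For $i\le j$, the interval $[z_i,z_j]$ contains at least $j-i+1$ departures. Hence $j-i+1\le z_j-z_i+c_1$, that is,

$$(z_i-i)-(z_j-j)\le c_1-1.$$

The sequence $z_j-j$ is periodic, so this inequality holds for all $i$ and $j$.

Let $a=\lfloor\min_j(z_j-j)\rfloor$, and move departure $j$ to the integer time $j+a$. It is advanced by an amount in $[0,c_1)$, and this amount is the same in every period. For the sorted arrival times $z'_j$, we similarly put $b=\lceil\max_j(z'_j-j)\rceil$ and move arrival $j$ to time $j+b$. It is postponed by an amount in $[0,c_2)$.

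After doing this at all terminals, every trip has an integer duration $x_r$ with

$$t_r\le x_r<t_r+c_1+c_2.$$

Moreover, every slot of every terminal contains exactly one departure and one arrival. So the timetable is conflict-free, and linking the two events in each slot gives a schedule without waiting.

Finally, remove the parking trips, and link every original trip to the next original trip on its circulation. The resulting waiting time is at most the total duration of the parking trips in between. The extended network has $T|S|$ trips, so (1) gives

$$Tn<\sum_{r\in R}t_r+(c_1+c_2)T|S|.$$

Dividing by $T$ completes the proof. □

This yields our second main result.

**Theorem 11.** *Let $T$ be any positive integer, and let $D$ be a trip network with real durations and $d_s\le T$ for all terminals $s$. Then there is a conflict-free timetable in which every supplement is less than 15 slots and which requires fewer than $L+15|S|$ vehicles.*

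*Proof.* Add $T-d_s$ parking trips at every terminal $s$. Apply Lemma 9 with $\Delta=H=T$, and then Lemma 10 with $c_1=6$ and $c_2=9$. □

The proof gives the constant $5q$ whenever $T$ or $T+1$ is a sum of $q$ primes. For instance, the constant is 5 for $T=30$ and $T=60$. If Helfgott's theorem is replaced by the result of Tao (2014) that every odd integer greater than 1 is a sum of at most five primes, Theorem 11 holds with 25 instead of 15.

Apart from the value of the constant, neither bound in Theorem 11 can be improved, even if events may take place at non-integer times. Let $T$ be a multiple of 4, and consider a ring in which neighbouring terminals are joined by $T/2$ lines. Half of these lines have trip time $1$ and the other half have trip time $3/2$.

All terminals are fully loaded, so consecutive departures are exactly one slot apart, and so are consecutive arrivals. The durations of all trips from one terminal to a given neighbour therefore differ by integers. It follows that at least half of the trips have a supplement of at least $1/2$, and hence $n\ge L+|S|/4$.

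### 5.3 Lines with Several Frequencies

The same argument accommodates lines whose trips should be evenly spaced. Call real departure times *synchronized* if, in each direction, the trips of a line of frequency $f$ are exactly $T/f$ apart. Let $\mathcal F$ consist of $1$ and all frequencies in the line plan, and put $F=|\mathcal F|$. Let $\Delta_f$ be the largest number of lines of frequency $f$ that end at one terminal.

**Theorem 12.** *Consider a line plan with real trip times and $\sum_{f\in\mathcal F}f\Delta_f\le T$. Then there is a conflict-free timetable that requires fewer than $L+15F|S|$ vehicles. It arises from synchronized departure times and minimum trip times by advancing every departure by less than $6F$ slots and postponing every arrival by less than $9F$ slots.*

*Proof.* Increase $\Delta_1$ until $\sum_f f\Delta_f=T$. For every $f$ with $\Delta_f\ge1$, form a network on $S$ with one trip in each direction for every line of frequency $f$, and make it $\Delta_f$-regular with parking trips. Apply Lemma 9 to this network with $H=T/f$.

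Together, the resulting departure times are synchronized and give exactly $T$ departures and $T$ arrivals per period at every terminal. An interval of length $\ell$ contains at most

$$\sum_{f\in\mathcal F}\Big(\frac{\ell f\Delta_f}{T}+6\Big)=\ell+6F$$

departures, and likewise at most $\ell+9F$ arrivals. The claim follows from Lemma 10. □

If the supplements are spent directly after leaving and directly before entering a terminal, the trips remain exactly synchronized at all intermediate stops.

## 6 Conclusion and Future Research

We studied how many vehicles a line plan requires when headways must be respected at the terminals. For integer trip times and a period with a sufficiently large prime divisor $p$, the running time bound is exact if $p$ does not divide the number of spanning trees. For arbitrary data, full terminal capacity can be used at the cost of a bounded supplement per trip and a bounded number of vehicles per terminal. Both statements can be evaluated at the line planning stage, before any timetable is computed.

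Several questions remain. First, we have not settled the delay colouring conjecture for a composite number of colours. We expect that Corollary 5 holds for every $T$ that is coprime to $\tau(D)$ and exceeds all $d_s$, but the factorials in Lemma 1 block our argument. Second, the signed count shows that a timetable exists without exhibiting one, and a polynomial algorithm for finding it would be valuable. Finally, our model has no headways along the route and no passenger transfers. It would be interesting to know which of these can be added while keeping a guarantee that is independent of the period.
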